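\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Eu}{\mathbb{E}_{\mathrm{unif}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\avg}{avg}

\title{Rare Events Are No Obstacle to\\ Robustly Learning Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian network with a known graph can be learned from clean data by counting. When a small constant fraction of the data is corrupted, the known efficient algorithms have dimension-independent error only if every configuration of the parents of every node has constant probability. We remove all assumptions on the parameters. For networks of constant depth and in-degree, whose treewidth can be linear in the dimension $d$, we give a polynomial-time proper learner whose squared Hellinger error is within a constant factor of optimal. It tolerates adversarial corruption and model misspecification together, and the constant depends only on the depth. For networks of any depth with polynomial-size tables, we obtain an absolute constant factor in time $2^{\widetilde O(\sqrt d)}$. For constant in-degree, both results extend to unknown edges, given only the layers or the order of the variables, at the cost of polylogarithmic factors in the exponent.
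\end{abstract}

\section{Introduction}

Since the work of Tukey and Huber \cite{Tuk60,Hub64}, statisticians have asked for estimators that remain accurate when a small fraction of the data does not come from the model. In high dimensions the classical estimators of this kind take exponential time. The algorithms of \cite{DKK16,LRV16} showed that this cost can be avoided for Gaussians, and \cite{DKK17} turned the spectral filter into a practical and nearly sample-optimal method for means and covariances.

These results raise a broader question: if a model is easy to fit to clean data, is it also easy to fit robustly? Bayesian networks are a natural test. They are a standard model for dependent discrete data, and given the graph, their maximum likelihood estimator is a table of counts. Yet robust learning of these networks has required strong assumptions on the parameters.

\subsection{Robustness in Graphical Models}

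Cheng, Diakonikolas, Kane and Stewart \cite{CDKS18} adapted the filter to binary networks with a known graph. Suppose that all conditional probabilities lie in $[c,1-c]$ and that every configuration of the parents of every node has probability at least $\alpha$. With an $\eps$-fraction of corruptions, their total variation error is $O(\eps\sqrt{\log(1/\eps)}/(\alpha c))$. Cheng and Lin \cite{CL21} made the running time nearly linear. For the empty graph no assumption is needed \cite{DKK16,ADKL25}.

The dependence on $\alpha$ is a serious restriction. It excludes any model with rare causes, such as a network of diseases and symptoms. Even for fair coins, a node with $k$ parents forces $\alpha\le 2^{-k}$. Nor can rare configurations be ignored, because a typical sample may contain many of them. The difficulty is that one $\eps$-fraction of the samples can account for almost all occurrences of many configurations at once, while the remaining occurrences are spread over nearly all of the other samples.

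Related questions have been studied for autoregressive linear models of sequences of length $d$. There the aim is squared Hellinger error within a small factor of that of the best model. A constant factor is achievable by the computationally expensive $\rho$-estimator \cite{BBS17}. Rohatgi et al.\ \cite{RBH25} obtain the factor $\lceil d/K\rceil$ in polynomial time for binary sequences and each constant $K$. Jiang et al.\ \cite{JZLC26} obtain $O(\sqrt d)$. Under complexity assumptions, these papers also rule out a constant factor in polynomial time for that class. To our knowledge, no subexponential-time algorithm with dimension-independent error was known for Bayesian networks with arbitrary parameters, even with two layers and in-degree two.

\subsection{Our Results}

Our first result (Theorem~\ref{thm:depth}) achieves a constant factor in polynomial time for every network of constant depth and in-degree. The conditional probabilities are arbitrary and may equal $0$ or $1$. The factor does not depend on the in-degree, so we also handle every constant-depth network with polynomial-size tables, in quasi-polynomial time. These graphs can be far from trees: placing a child on each edge of an expander gives a two-layer network of treewidth $\Omega(d)$.

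Our second result (Theorem~\ref{thm:all}) places no condition on the depth. It trades running time against the approximation factor, and reaches an absolute constant in time $2^{\widetilde O(\sqrt d)}$ whenever the tables have polynomial size.

Our third result (Theorem~\ref{thm:unknown}) shows that the edges need not be known. All three come from one semidefinite program, rounded by taking medians.

\section{Formal Framework}

\noindent{\bf Notation.} All distributions are on $\{0,1\}^d$, with $d\ge2$. We write $\Eu$ for expectation under the uniform distribution, and $\avg_j$ for the average over $j=1,\dots,n$. The degree of a function on the cube is its degree as a multilinear polynomial. The squared Hellinger distance is
\[
H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}=\tfrac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .
\]
The function $H$ is a metric, and $H^2\le d_{TV}\le\sqrt2\,H$. Since $a-2b\le2(\sqrt a-\sqrt b)^2$ for $a,b\geq 0$,
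\begin{equation}\label{eq:excess}
\sum_x\big(P(x)-2Q(x)\big)_+\le4H^2(P,Q),\qquad P\{x:P(x)>4Q(x)\}\le8H^2(P,Q).
\end{equation}
For $p,\theta\in[0,1]$, the quantity $H^2(p,\theta)$ refers to the two Bernoulli distributions. It increases as $\theta$ moves away from $p$. Comparing it with the total variation and $\chi^2$ distances gives
\begin{equation}\label{eq:bern}
H^2(p,\theta)\le|p-\theta|,\qquad H^2(p,\theta)\max\{p(1-p),\theta(1-\theta)\}\le(p-\theta)^2 .
\end{equation}

\noindent{\bf Bayesian Networks.} Fix a directed acyclic graph on $[d]$, numbered in topological order. A Bayesian network $P$ on this graph generates $x_1,\dots,x_d$ in turn. It sets $x_i=1$ with probability $p_i(x)$, where $p_i$ depends only on the parents of $i$. The graph has \emph{depth $h$} if $[d]$ is divided into $h$ consecutive layers so that every edge goes from an earlier layer to a later one.

\medskip
\noindent{\bf Robust Estimation.} We allow both an adaptive adversary and a misspecified source.

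\begin{definition}
An \emph{$\eps$-corrupted sample} $X_1,\dots,X_n$ from $D$ is obtained by drawing $X_1^\circ,\dots,X_n^\circ$ independently from $D$, and letting an adversary who sees them replace any $\eps n$ of them.
\end{definition}

The distribution $D$ is arbitrary. We write $\opt$ for the minimum of $H^2(D,P)$ over the networks under consideration. Our algorithms are given an accuracy $\gamma\in(0,1/2]$, with $1/\gamma$ an integer. They do not need to know $\eps$ or $\opt$.

\section{Robust Learning with Arbitrary Parameters}\label{sec:results}

We start with networks of bounded depth.

\begin{theorem}\label{thm:depth}
Fix a graph of depth $h$ in which each node has at most $k\ge1$ parents and at most $A\geq 1$ proper ancestors. There is an algorithm that takes an $\eps$-corrupted sample of size $n=(d^{kA}/\gamma)^{O(1)}$ from any distribution $D$, runs in time $n^{O(1)}$, and returns a network $Q$ on the same graph. With probability at least $9/10$,
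\[
H^2(D,Q)\le C^h\,(\opt+\eps+\gamma),
\]
where $C$ is an absolute constant.
\end{theorem}

One can take $A\le hk^{h-1}$, so the algorithm is polynomial for constant $h$ and $k$. For constant $h$ the error is optimal up to a constant factor. Indeed, a proper learner cannot beat $\opt$, and the adversary can make a single bit of bias $\eps/2$ look like a bit of bias $0$. If $D$ is itself a network on the graph, taking $\gamma\le\eps$ gives total variation error $O(\sqrt\eps)$.

For graphs of any depth we show the following.

\begin{theorem}\label{thm:all}
Fix any graph of in-degree at most $k\geq 1$ and an integer $1\le\ell\le\sqrt d$. There is an algorithm that takes an $\eps$-corrupted sample of size $n=(d^{k\ell}/\gamma)^{O(1)}$ from any distribution $D$, runs in time $n^{O(1)}$, and returns a network $Q$ on the same graph. With probability at least $9/10$,
\[
H^2(D,Q)\le O\big(\sqrt d/\ell\big)\cdot(\opt+\eps+\gamma).
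\]
\end{theorem}

Finally, the edges may be unknown.

\begin{theorem}\label{thm:unknown}
Let $k$ be a constant. Suppose that only the layers (in Theorem~\ref{thm:depth}) or only the order (in Theorem~\ref{thm:all}) are given, and let $\opt$ range over all compatible networks of in-degree at most $k$. Then there is $\kappa=O(\log(d/\gamma))$ such that both theorems hold with $k$ replaced by $\kappa$ and $A$ by $\kappa^h$. The output is a network of in-degree at most $\kappa$.
\end{theorem}

We now describe the ideas behind the proofs. The filter of \cite{CDKS18} bounds the covariance of the martingale differences $\one_a(x)(x_i-q_i(x))$, where $\one_a$ indicates a configuration $a$ of the parents of $i$. Such a bound controls the error at $a$ only in proportion to the share of the occurrences of $a$ that come from retained good samples. This share can be tiny.

We therefore multiply each martingale difference by an arbitrary low-degree polynomial in the earlier variables. The polynomial can single out, among the occurrences of $a$, those that belong to typical samples. The algorithm never has to find it, because one matrix inequality covers all such polynomials. The analysis only has to show that a suitable polynomial exists.

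For bounded depth, existence follows from noise stability. Generate the network from independent seeds, and resample each seed with probability $1/(4A)$. A configuration that occurred will usually occur again, however rare it is, and the new sample will usually be typical as well. Consequently the typical occurrences of the configurations, suitably weighted, have a constant fraction of their spectrum at degree $O(A)$. For arbitrary depth we use instead a Fej\'er kernel, applied to the error accumulated along the sample.

Several ingredients are borrowed. Relaxing jointly over parameters and sample weights follows the sum-of-squares approach to robust estimation \cite{HL18,KSS18}. Bounding second moments of polynomials against a reference distribution appears in \cite{DKS18,GSSV24}. The passage from noise stability to low degree is from \cite{BKS99,KOS04}, and from \cite{BOW10} for general product spaces. The degree $\sqrt d$ has the same source as in the approximation of disjunctions \cite{NS94,KKMS08}. The proofs are in Appendix~\ref{app}.

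\section{Filtering with Polynomial Weights}\label{sec:alg}

The basic procedure fits the conditional probabilities of a set $I$ of nodes. Either $I$ is one layer, and the \emph{past} of $i\in I$ consists of all earlier layers, or $I=[d]$, and the past of $i$ is $\{1,\dots,i-1\}$.

\subsection{The Program}

We keep probabilities on the grid $\{0,\gamma/d,2\gamma/d,\dots,1\}$. The parameters are divided into \emph{slots}. A slot $s$ belongs to a node $i(s)\in I$. It has an indicator function $\one_s$ and a finite set $\Theta_s$ of candidate functions.
\begin{itemize}
\item If the edges are known, there is one slot for each node and each configuration of its parents. The function $\one_s$ indicates that configuration, and $\Theta_s$ consists of the constants on the grid. We set $\kappa=k$.
\item If the edges are unknown, there is one slot per node, with $\one_s=1$. The set $\Theta_s$ consists of all grid-valued functions of at most $k$ variables in the past. We set $\kappa=k(t+2)$, where $t$ is odd and is a sufficiently large multiple of $\log(d/\gamma)$.
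\end{itemize}
The procedure takes a degree $r>\kappa$. Put $B=4(3d)^r$ and $\eta=\gamma/(2d^2B^2)$.

The \emph{program variables} are a candidate $\theta_s\in\Theta_s$ for each slot and a weight $w_j\in\{0,\gamma,\dots,2\}$ for each sample. A \emph{pseudo-expectation} $\pE$ is a linear functional on sums of functions of at most four program variables. It must satisfy $\pE1=1$, and $\pE F^2\ge0$ whenever $F$ is a sum of functions of at most two program variables. In particular, any two program variables have a true joint distribution under $\pE$, and the Cauchy--Schwarz inequality holds for such $F$.

A \emph{pseudo-measure} is a linear functional on polynomials in $x$ of degree at most $6r$ that is nonnegative on squares of polynomials of degree at most $3r$. The procedure also takes a convex set $\mathcal L_\delta$ of pseudo-measures, which grows with $\delta$ and is specified below.

The program with budget $\delta$ asks for a pseudo-expectation $\pE$ and pseudo-measures $L$ and $L_{s,\theta}$ satisfying three constraints.
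\begin{itemize}
\item[(C1)] $\pE\avg_j w_j\ge1-\delta$ and $\pE\avg_j(w_j-1)^2\le\delta$.
\item[(C2)] $L\in\mathcal L_\delta$, and $\sum_{\theta\in\Theta_s}L_{s,\theta}=L$ for every slot $s$.
\item[(C3)] For every $\lambda\in\mathbb R$ and all polynomials $\xi_{s,\theta}$ of degree at most $2r$ in the past of $i(s)$, the function $f(x)=\sum_s\one_s(x)\,\xi_{s,\theta_s}(x)\,(x_{i(s)}-\theta_s(x))$ satisfies
\[
\pE\avg_j w_j\big(\lambda+f(X_j)\big)^2\le\lambda^2+\sum_{s,\theta}L_{s,\theta}\big[\one_s\,\theta(1-\theta)\,\xi_{s,\theta}^2\big]+\eta\,\pE\,\Eu(\lambda+f)^2 .
\]
\end{itemize}
Constraint (C3) says that the weighted sample has no more second moment than a martingale should have. It asks that a quadratic form in $(\lambda,\xi)$, with coefficients linear in the unknowns, be positive semidefinite.

For our choices of $\mathcal L_\delta$, this is a bounded semidefinite program of size $(nd^r/\gamma)^{O(1)}$. The ellipsoid method solves it to exponentially small error. The analysis applies the constraints only to polynomially bounded functions, so we treat the solution as exact.

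\begin{algorithm}[h]
\begin{algorithmic}[1]
\State \textbf{Input:} the sample, the nodes $I$, the degree $r$, and the sets $\mathcal L_\delta$.
\State Solve the program for the smallest feasible $\delta\in\{\gamma,2\gamma,4\gamma,\dots\}$.
\If{the edges are known}
\State On each slot $s$, let $q_{i(s)}$ be a median of $\theta_s$ under $\pE$.
\Else
\State Draw $t$ independent candidates from the law of $\theta_i$, and let $q_i$ be their pointwise median.
\EndIf
\State \Return $(q_i)_{i\in I}$.
\end{algorithmic}
\caption{Fitting the conditional probabilities of the nodes in $I$}\label{alg:fit}
\end{algorithm}

\subsection{Bounded Depth}

We run Algorithm~\ref{alg:fit} on each layer in turn, using the same sample, with $r=\kappa+56A(\kappa+1)$. Let $\mu$ be the network already learned on the earlier layers, extended to the cube by uniform bits. Draw $n$ points from $\mu$, and let $\widehat\E_\mu$ be their empirical expectation. The set $\mathcal L_\delta$ has the single element $2\widehat\E_\mu+\eta\Eu$.

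\subsection{Arbitrary Depth}

We run Algorithm~\ref{alg:fit} once, with $I=[d]$ and $r=\kappa\ell+1$. Let $\widehat\E$ be the empirical expectation of the corrupted sample. We take
\[
\mathcal L_\delta=\big\{2\widehat\E+\eta\Eu+L_0:\ L_0\text{ is a pseudo-measure with }L_0[1]\le\delta\big\}.
\]

\section{Discussion}

We have not obtained polynomial time and dimension-independent error together for graphs of unbounded depth. This is the main question left open. Our error is optimal in Hellinger distance, but it implies only $O(\sqrt\eps)$ in total variation. When $\alpha$ and $c$ are constants, the algorithms of \cite{CDKS18,CL21} are more accurate in that metric and much faster. Finally, our exponents are large and we report no experiments. It would be valuable to replace the semidefinite program by an iterative filter of the kind used in \cite{DKK17}.

\begin{thebibliography}{99}\small
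\bibitem[ADKL25]{ADKL25} A. Arulandu, I. Diakonikolas, D. Kane, J. Li. Agnostic product mixed state tomography via robust statistics. arXiv:2510.08472.
\bibitem[BBS17]{BBS17} Y. Baraud, L. Birg\'e, M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.}, 2017.
\bibitem[BKS99]{BKS99} I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 1999.
\bibitem[BOW10]{BOW10} E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning}, 2010.
\bibitem[CDKS18]{CDKS18} Y. Cheng, I. Diakonikolas, D. Kane, A. Stewart. Robust learning of fixed-structure Bayesian networks. NeurIPS 2018.
\bibitem[CL21]{CL21} Y. Cheng, H. Lin. Robust learning of fixed-structure Bayesian networks in nearly-linear time. arXiv:2105.05555.
\bibitem[DKK+16]{DKK16} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
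\bibitem[DKK+17]{DKK17} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML 2017.
\bibitem[DKS18]{DKS18} I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.
\bibitem[GSSV24]{GSSV24} S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. NeurIPS 2024.
\bibitem[HL18]{HL18} S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
\bibitem[Hub64]{Hub64} P. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 1964.
\bibitem[Jay09]{Jay09} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM 2009.
\bibitem[JZLC26]{JZLC26} T. Jiang, H. Zhang, Y. Li, S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738.
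\bibitem[KKMS08]{KKMS08} A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem[KOS04]{KOS04} A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem[KSS18]{KSS18} P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
\bibitem[LRV16]{LRV16} K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
\bibitem[NS94]{NS94} N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 1994.
\bibitem[O'D14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[RBH+25]{RBH25} D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
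\bibitem[Sze75]{Sze75} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.
\bibitem[Tuk60]{Tuk60} J. Tukey. A survey of sampling from contaminated distributions. In \emph{Contributions to Probability and Statistics}, 1960.
\end{thebibliography}

\appendix
\section{Omitted Details from Section~\ref{sec:results}}\label{app}

The proofs are written in terms of $\kappa$ and cover known and unknown edges together. They therefore establish Theorem~\ref{thm:unknown} along with Theorems~\ref{thm:depth} and~\ref{thm:all}. In error bounds, $O(\cdot)$ hides only absolute constants.

\subsection{Good Samples and the Main Proposition}

Rounding the tables of a network to the grid moves it by at most $\gamma$ in total variation. We can thus fix a network $P$ in the class, with tables on the grid, such that
\[
\delta_0:=H^2(D,P)+\eps+\gamma=O(\opt+\eps+\gamma).
\]
For an output $q$ of Algorithm~\ref{alg:fit}, put $\tau_i(x)=H^2(p_i(x),q_i(x))$. If $s$ is a slot of node $i$ and $\theta\in\Theta_s$, then the functions $\one_s,\theta,p_i,q_i$ together depend on at most $\kappa$ variables, all in the past of $i$.

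A \emph{retention function} is a map $\omega:\{0,1\}^d\to[0,1]$ that depends only on variables preceding every node of $I$. Let $w_\omega=\min(\omega P/D,2)$, so that $w_\omega D=\min(\omega P,2D)$. Each retention function used below is determined by $P$, the index of a layer, and the outputs of the algorithm. Letting those outputs range over all their possible values gives a finite family $\Omega$. This family is fixed before the sample is drawn, and $\log|\Omega|\le(d^r/\gamma)^{O(1)}$.

Let $Y$ be the convex set of tuples $(b,y_1,\dots,y_d)$ with $0\le b\le1$ and $(1-b)/4\le y_i\le2$.

\begin{definition}\label{def:good}
The clean sample is \emph{good} if the following hold for every $\omega\in\Omega$.
\begin{itemize}
\item[(i)] For each $w\in\{1,w_\omega,(w_\omega-1)^2\}$ and every $g$ of degree at most $6r$,
\[
\big|\avg_j w(X_j^\circ)g(X_j^\circ)-\E_D[wg]\big|\le\eta\,\Eu|g| .
\]
\item[(ii)] For any choice of tuples $(b_j,y_{1j},\dots,y_{dj})\in Y$, $j\le n$, there is a function $(b,y_1,\dots,y_d):\{0,1\}^d\to Y$ such that $\E_D b\le\avg_jb_j+\eta$ and, for all $i$ and all $g$ of degree at most $6r$,
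\[
\big|\avg_j w_\omega(X_j^\circ)\,y_{ij}\,g(X_j^\circ)-\E_D[w_\omega y_ig]\big|\le\eta\,\Eu|g| .
\]
\end{itemize}
\end{definition}

Condition (ii) says that a reweighting of the sample, however it was chosen, has nearly the same low-degree moments as some reweighting of the population.

\begin{lemma}\label{lem:good}
For a suitable $n=(d^r/\gamma)^{O(1)}$, the clean sample is good with probability at least $99/100$. Moreover, with probability at least $99/100$, in every layer $|\widehat\E_\mu g-\E_\mu g|\le\frac\eta2\Eu|g|$ for all $g$ of degree at most $6r$.
\end{lemma}

Call a point $x$ \emph{centered} if, for every slot $s$ with $\one_s(x)=1$, each of the events $\theta_s(x)\ge q_{i(s)}(x)$ and $\theta_s(x)\le q_{i(s)}(x)$ has probability at least $1/3$ under $\pE$. With known edges every point is centered. With unknown edges, Hoeffding's inequality shows that a fixed point fails to be centered with probability at most $2de^{-t/18}$. By Markov's inequality and the choice of $t$, with probability $99/100$ at most $\gamma n$ of the $X_j$ fail to be centered in each call to Algorithm~\ref{alg:fit}.

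From now on we assume this event and those of Lemma~\ref{lem:good}. Together they have probability at least $9/10$.

\begin{lemma}\label{lem:feasible}
Let $\omega\in\Omega$ and $\delta\ge C_0(\delta_0+\E_P[1-\omega])$, for a large absolute constant $C_0$. Suppose that some $L\in\mathcal L_\delta$ satisfies $\E_P[\omega g^2]\le L[g^2]$ for every $g$ of degree at most $3r$ in the past of a node of $I$. Then the program with budget $\delta$ is feasible.
\end{lemma}

A solution remains feasible when the budget increases. So the solution found by the algorithm is feasible for twice any budget provided by Lemma~\ref{lem:feasible}. The next proposition describes its rounding.

\begin{proposition}\label{prop:main}
Let $q$ be obtained by rounding a solution $(\pE,L,L_{s,\theta})$ with budget $\delta\ge\delta_0$, and let $\omega\in\Omega$. There are functions $\rho_i:\{0,1\}^d\to[0,2]$ and a set $G$ such that
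\[
P(G^c)=O(\delta),\qquad \rho_i\ge1/16\ \text{ on }G\ \text{ for all }i\in I,
\]
with the following property. For $i\in I$, let $c_i$ be any polynomial of degree at most $r$ in the past of $i$ with $|c_i|\le B$, and put $\Gamma=\sum_{i\in I}\tau_ic_i^2$. Then
\[
\sum_{i\in I}\E_P[\omega\rho_i\tau_ic_i]\le O(1)\sqrt{\big(\delta+\E_P[1-\omega]\big)\big(L[\Gamma]+\E_P[\omega\Gamma]+\gamma\big)} .
\]
\end{proposition}

The polynomials $c_i$ may depend on $q$ and on the $\rho_i$. We first derive the theorems from these statements.

\subsection{Bounded Depth: Proof of Theorem~\ref{thm:depth}}

We use the Efron--Stein decomposition \cite[Section 8.3]{OD14}.

\begin{fact}\label{fact:es}
Let $u$ be a bounded function of independent random variables $U=(U_1,U_2,\dots,U_m)$. Put $u_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\E[u\mid U_{T'}]$. The functions $u_T$ are orthogonal and sum to $u$. If $U'$ is obtained by resampling each coordinate independently with probability $\nu$, then $\E[u(U)u(U')]=\sum_T(1-\nu)^{|T|}\|u_T\|_2^2$.
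\end{fact}

Fix a layer $I$. Let $z$ denote the variables of the earlier layers, and write $P(z)$ and $\mu(z)$ for the marginals. Let $e$ be the squared Hellinger distance between these marginals. We show that after this layer is fitted, the corresponding distance is $O(e+\delta_0)$.

\medskip\noindent{\bf Feasibility.} Let $\omega_0(z)=\min(1,2\mu(z)/P(z))$. By \eqref{eq:excess}, $\E_P[1-\omega_0]\le4e$. For $g$ of degree at most $3r$ in $z$, we have $\E_P[\omega_0g^2]\le2\E_\mu g^2\le L[g^2]$. By Lemma~\ref{lem:feasible}, the solution found is feasible for a budget $\delta$ with $e+\delta_0\le\delta=O(e+\delta_0)$.

\medskip\noindent{\bf Damping the Samples with Large Error.} Let $M\ge1$ be an absolute constant, chosen below, and define
\[
F(z)=\sum_{i\in I}\tau_i(z),\qquad \varphi=\min\big(1,\sqrt{M/F}\big),\qquad S=\E_\mu[\varphi^2F]=\E_\mu\min(F,M).
\]
Our aim is to prove $S=O(\delta)$. Apply Proposition~\ref{prop:main} with $\omega=\omega_0\varphi$. Since $\omega_0P\le2\mu$,
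\begin{equation}\label{eq:lost}
\E_P[1-\omega]\le4e+2\mu\{F>M\}\le4\delta+2S/M .
\end{equation}

A \emph{cell} $a$ consists of a node $i\in I$ and an assignment to the at most $\kappa$ variables on which $p_i$ and $q_i$ depend. Let $\one_a$ be its indicator, and let $\tau_a$ be the value of $\tau_i$ on it. Thus $F=\sum_a\tau_a\one_a$. Define
\[
u_a(z)=\one_a(z)\,\varphi(z)\,\min\big(P(z)/\mu(z),2\big)\,\E_P[\rho_i\mid z].
\]
Then $0\le u_a\le4\varphi\one_a$, and $\E_P[\omega\rho_i\one_ac]=\E_\mu[u_ac]$ for every function $c$ of $z$.

Let $G'$ be the set of $z$ with $\mu(z)\le4P(z)$ and $P(G\mid z)\ge1/2$. By \eqref{eq:excess} and Markov's inequality,
\begin{equation}\label{eq:Gprime}
\mu(G'^c)\le8e+8P(G^c)=O(\delta),\qquad u_a\ge2^{-7}\varphi\one_a\ \text{ on }G'.
\end{equation}

Generate $z\sim\mu$ from independent uniform seeds $U_v\in[0,1]$, by setting $z_v=1$ exactly when $U_v<q_v(z)$. Each $\one_a$ depends on at most $A$ seeds. With known edges these are the seeds of the proper ancestors of $i$. With unknown edges there are at most $\kappa+\dots+\kappa^{h-1}\le\kappa^h$ of them. Regard $u_a$ as a function of the seeds, and put
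\[
u_a^{\rm low}=\sum_{|T|\le56A}(u_a)_T,\qquad \mathcal E=\sum_a\tau_a\|u_a^{\rm low}\|_2^2 .
\]

\medskip\noindent{\bf The Program Bounds $\mathcal E$ from Above.} Let $c_i=\sum_a\one_a\,\E[u_a^{\rm low}\mid z]$, where the sum is over the cells of $i$. Given $z$, the seeds are independent, and $U_v$ is uniform on an interval determined by $z_v$ and $q_v(z)$. So $\E[(u_a)_T\mid z]$ is a function of at most $|T|(\kappa+1)$ coordinates of $z$. We set it to zero where one of these intervals has length zero. It is bounded by $4\cdot2^{|T|}$. Hence $c_i$ has degree at most $r$, and $|c_i|\le B$.

For these polynomials,
\[
\sum_i\E_P[\omega\rho_i\tau_ic_i]=\sum_a\tau_a\E[u_au_a^{\rm low}]=\mathcal E ,
\]
and Jensen's inequality gives $\E_\mu\Gamma\le\mathcal E$. It follows that $\E_P[\omega\Gamma]\le2\mathcal E$ and that $L[\Gamma]\le2\mathcal E+2\eta dB^2\le2\mathcal E+\gamma$. Proposition~\ref{prop:main} and \eqref{eq:lost} now give $\mathcal E\le O(1)\sqrt{(\delta+S/M)(\mathcal E+\gamma)}$. Since $\gamma\le\delta$,
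\begin{equation}\label{eq:upper}
\mathcal E\le C_1(\delta+S/M),
\end{equation}
where the absolute constant $C_1\geq 1$ does not depend on $M$.

\medskip\noindent{\bf Noise Stability Bounds $\mathcal E$ from Below.} Resample each seed with probability $\nu=1/(4A)$, and let $z'$ be the result. Write $F,\varphi$ for the values at $z$, and $F',\varphi'$ for those at $z'$. Let
\[
J=\sum_a\tau_a\one_a(z)\one_a(z')\le\min(F,F').
\]
The seeds of a cell are all left alone with probability at least $3/4$. So $\E[F-J\mid z]\le F/4$, and therefore $\E[\varphi^2(F-J)]\le S/4$. We claim that
\[
\varphi\varphi'J\ge\tfrac12\big(\varphi^2F+\varphi'^2F'\big)-\varphi^2(F-J)-\varphi'^2(F'-J).
\]
By symmetry we may assume $F\ge F'$. Then $\varphi'\ge\varphi$ and $\varphi^2F\ge\varphi'^2F'$, and the claim follows from $\varphi\varphi'J\ge\varphi^2F-\varphi^2(F-J)$.

The pair $(z,z')$ is exchangeable, so taking expectations gives $\E[\varphi\varphi'J]\ge S/2$. We also have $\varphi\varphi'J\le\varphi\varphi'\sqrt{FF'}\le M$. By \eqref{eq:Gprime},
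\[
\sum_a\tau_a\E[u_a(z)u_a(z')]\ge2^{-14}\,\E\big[\varphi\varphi'J\,\one\{z,z'\in G'\}\big]\ge2^{-15}S-O(M\delta).
\]
By Fact~\ref{fact:es}, the left side is at most
\[
\mathcal E+\exp(-14)\sum_a\tau_a\|u_a\|_2^2\le\mathcal E+2^{-20}\cdot16S .
\]
Hence $2^{-16}S\le\mathcal E+O(M\delta)$. Combining this with \eqref{eq:upper} and taking $M=2^{17}C_1$ yields $S=O(\delta)$.

\medskip\noindent{\bf Conclusion.} On the layers up to and including $I$, consider the distribution that draws $z\sim\mu$ and then generates $I$ using the $p_i$. Its squared Hellinger distance from $P$ is $e$. Its squared Hellinger distance from the learned network is
\[
\E_\mu\Big[1-\prod_{i\in I}(1-\tau_i)\Big]\le\E_\mu\min(1,F)\le S .
\]
By the triangle inequality, the new error is $O(e+\delta_0)$. Before the first layer $e=0$. Induction gives $H^2(P,Q)\le O(1)^h\delta_0$, and one more triangle inequality proves the theorem. \qed

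\subsection{Arbitrary Depth: Proof of Theorem~\ref{thm:all}}

Let $V_i=\tau_1+\dots+\tau_i$ and $V=V_d\in[0,d]$. We need a truncated chain rule for the Hellinger distance. Untruncated versions go back to \cite{Jay09}.

\begin{lemma}\label{lem:chain}
$H^2(P,Q)\le12\,\E_P\min(1,V)$.
\end{lemma}
\begin{proof}
Let $\sigma=\E_P\min(1,V)$ and $Z_i=\sqrt{Q(x_1,\dots,x_i)/P(x_1,\dots,x_i)}$, with $Z_0=1$. Under $P$,
\[
\E[Z_i\mid x_{<i}]=Z_{i-1}(1-\tau_i),\qquad \E[Z_i^2\mid x_{<i}]\le Z_{i-1}^2 .
\]
Let $T$ be the first $i\geq 0$ for which $i=d$, or $Z_i>2$, or $V_{i+1}>1$. This is a stopping time, since $V_{i+1}$ depends only on $x_1,\dots,x_i$. We have $1-\E Z_T=\E\sum_{i\le T}Z_{i-1}\tau_i\le2\sigma$. Also $\E Z_T^2\le1$, so $\E(Z_T-1)^2\le4\sigma$. Since $Z\le2(Z-1)^2$ for $Z\ge2$,
\[
\E Z_T-\E Z_d\le\E[Z_T\one\{T<d\}]\le2P\{V>1\}+2\E(Z_T-1)^2\le10\sigma .
\]
Finally, $H^2(P,Q)=1-\E Z_d$.
\end{proof}

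\noindent{\bf Feasibility.} Take $\omega=1$. Let $L_0$ be the measure $(P-2D)_+$ plus an atom of mass $2/n$ at each clean point that the adversary replaced. Its mass is at most $4\delta_0$. Since $P=w_\omega D+(P-2D)_+$, Definition~\ref{def:good}(i) gives
\[
\E_Pg^2\le2\widehat\E g^2+\eta\Eu g^2+L_0[g^2]
\]
for all $g$ of degree at most $3r$. By Lemma~\ref{lem:feasible}, the solution found is feasible for a budget $\delta$ with $\delta_0\le\delta=O(\delta_0)$.

\medskip\noindent{\bf The Polynomials.} The Fej\'er kernel defines a polynomial $\psi$ of degree $\ell-1$ through
\[
\psi(d\sin^2\beta)=\Big(\frac{\sin\ell\beta}{\ell\sin\beta}\Big)^2 .
\]
For $v\in[0,d]$ we have $0\le\psi(v)\le\min(1,d/(\ell^2v))$. Hence $\int_0^d\psi^2\le\Lambda:=2d/\ell^2$. If $v=d\sin^2\beta\le1$ with $\beta\in[0,\pi/2]$, then $\sin\beta\le1/\ell$, so $\ell\beta\le\pi/2$ and $\psi(v)\ge4/\pi^2$.

Define $c_i=\int_0^1\psi(V_{i-1}+y\tau_i)\,dy$. This function takes values in $[0,1]$ and has degree at most $r$ in the past of $i$. Moreover,
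\begin{equation}\label{eq:signal}
\sum_i\tau_ic_i=\int_0^V\psi\ge\frac4{\pi^2}\min(1,V),\qquad \Gamma=\sum_i\tau_ic_i^2\le\sum_i\tau_ic_i .
\end{equation}

\begin{lemma}\label{lem:sos}
The function $\Lambda-\Gamma$ is a sum of squares of polynomials of degree at most $\kappa\ell$.
\end{lemma}
\begin{proof}
Let $\Psi(v)=\int_0^v\psi^2$. Then
\[
\Lambda-\Gamma=\big(\Lambda-\Psi(V)\big)+\sum_i\big(\Psi(V_{i-1}+\tau_i)-\Psi(V_{i-1})-\tau_ic_i^2\big).
\]
For a fixed value of $\tau_i$, the $i$th summand is a univariate polynomial in $V_{i-1}$ of degree at most $2\ell-2$. By Jensen's inequality it is nonnegative on all of $\mathbb R$, so it is a sum of squares. Multiply by the indicator that $\tau_i$ takes this value, which equals its own square, and sum over the values.

The polynomial $\Lambda-\Psi(v)$ has degree $2\ell-1$ and is nonnegative on $[0,d]$. By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Sze75}, it equals $v\,\pi_1(v)^2+(d-v)\pi_2(v)^2$ for polynomials $\pi_1,\pi_2$ of degree at most $\ell-1$. It remains to write $V=\sum_i(\sqrt{\tau_i})^2$ and $d-V=\sum_i(\sqrt{1-\tau_i})^2$.
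\end{proof}

\noindent{\bf Conclusion.} Lemma~\ref{lem:sos} gives $0\le\Gamma\le\Lambda$. It also gives $L_0[\Gamma]\le\delta\Lambda$ for every pseudo-measure $L_0$ with $L_0[1]\le\delta$. By goodness and \eqref{eq:excess},
\[
\widehat\E\Gamma\le\E_D\Gamma+(\eps+\eta)\Lambda\le2\E_P\Gamma+O(\delta\Lambda).
\]
So every $L\in\mathcal L_\delta$ satisfies $L[\Gamma]\le4\E_P\Gamma+O(\delta\Lambda)$.

Take $G$ from Proposition~\ref{prop:main}, and let $S=\E_P[\one_G\sum_i\tau_ic_i]$. By \eqref{eq:signal}, $\E_P\Gamma\le S+O(\delta\Lambda)$. Since the $c_i$ are nonnegative, the proposition gives
\[
S/16\le O(1)\sqrt{\delta(S+\delta\Lambda)} .
\]
As $\Lambda\ge2$, this implies $S=O(\delta\sqrt\Lambda)$. By \eqref{eq:signal} again,
\[
\E_P\min(1,V)\le\tfrac{\pi^2}4S+P(G^c)=O(\delta_0\sqrt d/\ell).
\]
Lemma~\ref{lem:chain} and the triangle inequality complete the proof. \qed

\subsection{Proofs of Lemma~\ref{lem:feasible} and Proposition~\ref{prop:main}}

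Fix $\omega\in\Omega$. Define the \emph{true weights} by $w_j^*=w_\omega(X_j)$ if the $j$th point was not replaced, and $w_j^*=0$ otherwise.

By \eqref{eq:excess}, $\E_Dw_\omega\ge1-\E_P[1-\omega]-4\delta_0$. Since $(\min(v,2)-1)^2\le6(\sqrt v-1)^2$ for $v\geq 0$,
\[
\E_D(w_\omega-1)^2\le6\sum_x\big(\sqrt{\omega P}-\sqrt D\big)^2\le24\delta_0+12\,\E_P[1-\omega].
\]
Goodness therefore gives
\begin{equation}\label{eq:true1}
1-\avg_jw_j^*\le O(\delta_0+\E_P[1-\omega]),\qquad \avg_j(w_j^*-1)^2\le O(\delta_0+\E_P[1-\omega]).
\end{equation}
Because $w_\omega D\le\omega P$, it also gives
\begin{equation}\label{eq:true2}
\avg_jw_j^*g(X_j)^2\le\E_P[\omega g^2]+\eta\Eu g^2\qquad\text{for all $g$ of degree at most $3r$.}
\end{equation}
Finally, if each $\xi_i$ depends only on the past of $i$, the orthogonality of martingale differences gives
\begin{equation}\label{eq:orth}
\E_P\Big[\omega\Big(\lambda+\sum_{i\in I}\xi_i\,(x_i-p_i)\Big)^2\Big]=\lambda^2\,\E_P\omega+\sum_{i\in I}\E_P\big[\omega\,p_i(1-p_i)\,\xi_i^2\big].
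\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Let $\pE$ be evaluation at the point where each $\theta_s$ is the true parameter and $w_j$ is $w_j^*$ rounded down to a multiple of $\gamma$. Put $L_{s,\theta}=L$ for the true $\theta$, and $L_{s,\theta}=0$ otherwise. Then (C2) holds, and (C1) follows from \eqref{eq:true1}. For (C3), apply \eqref{eq:true2} and \eqref{eq:orth} to $\lambda+f$. Then apply the hypothesis on $L$ to each function $\one_s\sqrt{\theta_s(1-\theta_s)}\,\xi_{s,\theta_s}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Say that a candidate $\theta$ for node $i$ is \emph{far at $x$} if $q_i(x)$ lies in the closed interval between $p_i(x)$ and $\theta(x)$. Define
\[
v_{i,\theta}(x)=\frac{\tau_i(x)}{p_i(x)-\theta(x)}
\]
if $\theta$ is far at $x$ and $\tau_i(x)>0$, and $v_{i,\theta}(x)=0$ otherwise. A far candidate has $\tau_i\le H^2(p_i,\theta)$, so \eqref{eq:bern} gives
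\begin{equation}\label{eq:v}
|v_{i,\theta}|\le1,\qquad v_{i,\theta}^2\max\{p_i(1-p_i),\theta(1-\theta)\}\le\tau_i .
\end{equation}

\noindent{\bf The Functions $\rho_i$.} If the $j$th point was replaced, put $b_j=1$ and $y_{ij}=0$ for all $i$. Otherwise, for $i\in I$, let $s$ be the slot of $i$ with $\one_s(X_j)=1$, and put
\[
y_{ij}=\pE\big[w_j\,\one\{\theta_s\text{ is far at }X_j\}\big]\in[0,2].
\]
For $i\notin I$ put $y_{ij}=1$. Let $b_j=0$ if $X_j$ is centered and $\pE(w_j-1)^2\le1/144$, and let $b_j=1$ otherwise.

If $b_j=0$, then $y_{ij}\ge1/3-\pE|w_j-1|\ge1/4$. So these tuples lie in $Y$. By (C1), $\avg_jb_j\le\eps+\gamma+144\delta$. Take the functions $b,y_i$ provided by Definition~\ref{def:good}(ii), and define
\[
\rho_i=y_i\min\big(1,2D/(\omega P)\big),\qquad G=\{x:\ b(x)\le1/2,\ P(x)\le4D(x)\},
\]
where the minimum is $1$ if $\omega P=0$. On $G$ we have $\rho_i\ge\frac18\cdot\frac12$. By \eqref{eq:excess}, $P(G^c)\le8\delta_0+8\E_Db=O(\delta)$. Also $w_\omega y_iD=\omega\rho_iP$. Hence, for any $c_i$ as in the statement,
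\begin{equation}\label{eq:transfer}
\sum_{i\in I}\E_P[\omega\rho_i\tau_ic_i]\le\avg_jw_j^*\sum_{i\in I}y_{ij}\,\tau_i(X_j)c_i(X_j)+\gamma .
\end{equation}

\noindent{\bf Two Martingales.} Consider the following functions of $x$ and the program variables, in which $i=i(s)$:
\[
f=\sum_s\one_s\,v_{i,\theta_s}c_i\,(x_i-\theta_s),\qquad f^*=-\sum_s\one_s\,v_{i,\theta_s}c_i\,(x_i-p_i).
\]
Their sum is $\sum_s\one_s\one\{\theta_s\text{ is far at }x\}\tau_ic_i$. So the average on the right of \eqref{eq:transfer} equals
\begin{equation}\label{eq:sum}
\pE\avg_jw_jw_j^*f(X_j)+\pE\avg_jw_jw_j^*f^*(X_j).
\end{equation}
Let $K=L[\Gamma]+\E_P[\omega\Gamma]+\gamma$ and $\Delta=\delta+\E_P[1-\omega]$. We claim that for every $\lambda$,
\begin{equation}\label{eq:both}
\pE\avg_jw_j\big(\lambda+f(X_j)\big)^2\le(1+\gamma)\lambda^2+K,\qquad
\pE\avg_jw_j^*\big(\lambda+f^*(X_j)\big)^2\le(1+\gamma)\lambda^2+K .
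\end{equation}
For fixed $x$, each of $f$ and $f^*$ is a sum of at most $d$ terms. Each term depends on one program variable and is bounded by $B$. So the terms involving $\eta$ in (C3) and \eqref{eq:true2} are at most $\eta(|\lambda|+dB)^2\le\gamma\lambda^2+\gamma$.

For the first inequality, apply (C3) with $\xi_{s,\theta}=v_{i,\theta}c_i$. By \eqref{eq:v}, the function $\one_s(\tau_i-\theta(1-\theta)v_{i,\theta}^2)c_i^2$ is the square of a polynomial of degree at most $2r$. Hence, using (C2),
\[
\sum_{s,\theta}L_{s,\theta}\big[\one_s\theta(1-\theta)\xi_{s,\theta}^2\big]\le\sum_{s,\theta}L_{s,\theta}\big[\one_s\tau_ic_i^2\big]=L[\Gamma].
\]
For the second, note that \eqref{eq:true2} says that a quadratic form in the coefficients of $g$ is positive semidefinite. The coefficients of $g=\lambda+f^*$ are sums of functions of one program variable, so \eqref{eq:true2} remains true under $\pE$. Now use \eqref{eq:orth} and \eqref{eq:v}. This proves \eqref{eq:both}.

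\medskip\noindent{\bf Combining the Bounds.} Taking $\lambda=0$ in the first inequality of \eqref{eq:both} gives $\pE\avg_jw_jf(X_j)^2\le K$. Taking $\lambda=\sqrt{K/\Delta}$ and using (C1) gives $\pE\avg_jw_jf(X_j)\le O(\sqrt{\Delta K})$. By Cauchy--Schwarz and \eqref{eq:true1},
\[
\pE\avg_jw_j(w_j^*-1)f(X_j)\le\sqrt{2\avg_j(w_j^*-1)^2}\,\sqrt K=O(\sqrt{\Delta K}).
\]
So the first term of \eqref{eq:sum} is at most $O(\sqrt{\Delta K})$. The same argument bounds the second term, after exchanging $w$ with $w^*$, $f$ with $f^*$, and (C1) with \eqref{eq:true1}. Since $\gamma\le\sqrt{\Delta K}$, the proposition follows from \eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}

There are at most $N=(d+1)^{6r}$ parity functions $\chi$ of degree at most $6r$. Every Fourier coefficient of $g$ is at most $\Eu|g|$ in absolute value. It therefore suffices to treat parities, with accuracy $\eta'=\eta/(2N)$. Condition (i) and the statement about $\widehat\E_\mu$ then follow from Hoeffding's inequality and a union bound.

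For condition (ii), fix $\omega$. For $\mathbf y=(b,y_1,\dots,y_d)\in Y$, let
\[
\Phi(x,\mathbf y)=\big(b,\ (w_\omega(x)\,y_i\,\chi(x))_{i,\chi}\big).
\]
This vector has at most $1+dN$ coordinates, each bounded by $4$. The set $\mathcal K$ of all vectors $\E_{x\sim D}\Phi(x,\mathbf y(x))$, over functions $\mathbf y:\{0,1\}^d\to Y$, is compact and convex. Its support function in direction $\zeta$ is $\E_D\,m(x,\zeta)$, where $m(x,\zeta)=\max_{\mathbf y\in Y}\langle\zeta,\Phi(x,\mathbf y)\rangle$.

On the $\ell_1$ unit ball, $m(x,\cdot)$ is bounded by $4$ and is $4$-Lipschitz. Apply Hoeffding's inequality on an $(\eta'/16)$-net of this ball, for every $\omega\in\Omega$. If $n$ is a large multiple of $(dN\log(1/\eta')+\log|\Omega|)/\eta'^2$, then with probability at least $199/200$,
\[
\avg_jm(X_j^\circ,\zeta)\le\E_D\,m(x,\zeta)+\eta'\qquad\text{for all }\|\zeta\|_1\le1\text{ and all }\omega\in\Omega .
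\]
On this event, the separating hyperplane theorem shows that every vector $\avg_j\Phi(X_j^\circ,\mathbf y_j)$ with $\mathbf y_j\in Y$ lies within $\ell_\infty$ distance $\eta'$ of $\mathcal K$. This gives condition (ii). \qed

\end{document}
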